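# Audited Exploration: Exactly Truthful Mechanisms for Combinatorial and Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm whose rewards are computed from bids can be manipulated by the bidders. Truthful mechanisms with $\sqrt T$ regret are known when each bidder holds one private number. For multi-parameter types, introduced to this problem by Babaioff, Kleinberg and Slivkins (2013), we show that exact truthfulness is compatible with $\sqrt T$ regret even on exponentially large or infinite action sets. For combinatorial semi-bandits with $d$ items and actions of size at most $m$, we give an oracle-efficient mechanism with regret $O(m\sqrt{dT\log T})$ and logarithmic gap-dependent regret. For linear bandits on any compact subset of $\mathbb R^d$, we obtain $O(d^{5/2}\sqrt T\log T)$. In both cases, the expected sum of the actions is exactly the gradient of a convex polynomial in the unknown parameter.

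## 1 INTRODUCTION

In a structured bandit problem, the learner repeatedly picks an action $A_t$ from a known set $\mathcal A\subset\mathbb R^d$. The expected reward is an affine function of $A_t$ with unknown slope $\theta$. Over a known horizon $T$, the learner wants to keep the regret small:
$$\mathrm{Reg}_T=\sum_{t=1}^T\Delta(A_t),\qquad \Delta(x):=\max_{a\in\mathcal A}\langle\theta,a-x\rangle .$$

In many applications the reward is the value of an outcome to self-interested agents. An ad platform, for example, matches ads to slots, observes clicks, and weighs each click by a bid. The mechanism is *truthful* if, whatever the click probabilities, no agent gains in expectation by misreporting.

When each agent has a single value per click, it suffices that a higher bid yields more clicks, and many algorithms have this property (Babaioff et al., 2015). An advertiser with several ads, or with different values for different outcomes, is much harder to handle. The expected allocation must then be the gradient of a convex function of her bid (Rochet, 1987). In particular, its Jacobian must be exactly symmetric, with every exploratory action counted.

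Babaioff et al. (2013) posed this problem for finitely many arms. Their truthful rule improves on random allocation in some instances but has no sublinear regret bound. Structured action sets add a second difficulty: treating each matching or feature vector as an arm gives regret exponential in the dimension.

We ask whether exact multi-parameter truthfulness permits regret $\mathrm{poly}(d,\log T)\sqrt T$. We answer yes in the two standard feedback models.

- For combinatorial semi-bandits, *Nudged Elimination* (Section 4) is within a factor $O(\sqrt{m\log T})$ of the minimax regret without incentives. It makes $O(d\log T)$ calls to a linear optimization oracle.
- For linear bandits, *Debiased Boltzmann Exploration* (Section 5) has regret $O(d^{5/2}\sqrt T\log T)$ on every compact action set, using only the total reward of each round.

Each algorithm has a main branch whose expected allocation is a gradient up to a very small error. With probability $1/T$ it runs an *audit* instead. The audit explores without regard to the bids, estimates that error without bias, and cancels it in one round.

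| | Types | Actions | Regret |
|---|---|---|---|
| Babaioff et al. (2015) | one parameter | $K$ arms | $\tilde O(\sqrt{KT})$ |
| Gatti et al. (2015) | one parameter | ad slots | $\tilde O(T^{2/3})$ |
| Babaioff et al. (2013) | multi-parameter | $K$ arms | no sublinear bound |
| **Theorem 3** | multi-parameter | combinatorial | $O(m\sqrt{dT\log T})$ |
| **Theorem 5** | multi-parameter | any compact set | $O(d^{5/2}\sqrt T\log T)$ |

*Table 1: Truthful bandit mechanisms. Without incentives, the minimax rates for the last two rows are $\tilde\Theta(\sqrt{mdT})$ (Kveton et al., 2015) and $\tilde\Theta(d\sqrt T)$ (Dani et al., 2008). We match the exponent of $T$ in both models and that of $d$ for semi-bandits. The other exponents remain open.*

## 2 PRELIMINARIES

**Notations.** We write $C$ for absolute constants that may change between lines, $\mathbf e_j$ for the standard basis vectors, and $\mathrm{clip}(x,I)$ for the point of an interval $I$ nearest to $x$. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_H^2=x^*Hx$. For a derivative $D^kG$, it denotes the norm as a multilinear map. By Banach's theorem, the norm of a symmetric multilinear map on a Euclidean space is attained with all arguments equal. Throughout, $T\ge2$, $\gamma=1/T$, and $\ell=\lceil C_1\ln T\rceil$ for a sufficiently large absolute constant $C_1$.

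**Feedback models.** All means below are conditional on the past and the current action.

- *Semi-bandit.* The set $\mathcal A\subseteq\{0,1\}^d$ contains $0$ and every $\mathbf e_j$, and each action contains at most $m\le d$ items. Each played item $j$ reveals a reward in $[0,1]$ with mean $\theta_j$. The parameter set is $\Theta=[0,1]^d$.
- *Linear bandit.* The set $\mathcal A$ is compact. The learner sees one reward in $[0,1]$ with mean $c+\langle\theta,A_t\rangle$, where $c$ is also unknown. Here $\Theta=\{\theta:\langle\theta,a-a'\rangle\le1\ \forall a,a'\in\mathcal A\}$.

An algorithm has a **convex potential** if there is a polynomial $U$, convex on $\Theta$, such that in every environment
$$\mathbb E\sum_{t=1}^TA_t=\nabla U(\theta).$$

**Mechanisms.** Each action produces an observable random outcome whose law is unknown. A type $v$ assigns a nonnegative value to each action-outcome pair, and the expected value of action $a$ is $c(v)+\langle\theta(v),a\rangle$. In the semi-bandit model, the value is a sum over the played items. Type spaces may have any dimension and are closed under scaling by $[0,1]$.

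There are $r$ agents with quasi-linear utilities, who bid once before the first round. The algorithm's reward is the sum of the reported values, given item by item in the semi-bandit model. We normalize types so that these rewards lie in $[0,1]$. The slope is thus $\sum_i\theta(b_i)$.

Truthfulness means that honest bidding maximizes expected utility in every environment and for all bids of the others. Babaioff et al. (2013) call this *stochastic truthfulness*. They show that requiring truthfulness for every realization of the outcomes essentially forces the allocation to ignore the bids.

**Proposition 1.** *An algorithm with a convex potential yields a truthful mechanism whose expected welfare regret is larger by at most $1$. An honest agent has nonnegative utility in every realization.*

*Proof.* Fix the others' bids, with total slope $\theta'$. Take a cycle of types $v_0,\dots,v_k=v_0$ for one agent, and let $\theta^i=\theta'+\theta(v_i)$. Convexity gives
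$$\sum_{i=1}^k\langle\theta(v_i)-\theta(v_{i-1}),\nabla U(\theta^i)\rangle\ge\sum_{i=1}^k\big(U(\theta^i)-U(\theta^{i-1})\big)=0 .$$
The offsets $c(v_i)$ telescope, so the allocation rule is cycle-monotone in expectation.

Theorem 3.1 of Babaioff et al. (2013) applies to any such rule with nonnegative, rescalable types. For any $\delta\in(0,1)$, it gives a stochastically truthful mechanism that is individually rational in every realization. The mechanism runs the rule once, computes payments from observed data, and agrees with the rule with probability at least $1-r\delta$. Take $\delta=1/(rdT)$. ∎

Both audits add a small quadratic term to the potential. The following lemma, proved in Appendix A, shows that this is enough for convexity.

**Lemma 2.** *Let $\Omega$ be a convex body of diameter at most $T$ that contains a ball of radius $1/2$. Let $\Psi$ be a polynomial of degree at most $T$. Suppose that, on $\Omega$, $|\Psi|\le T^3$ and $|\Psi-\Phi|\le T^{-35}$ for some convex $\Phi$. Then $\nabla^2\Psi\succeq-CT^{-5}I$ on $\Omega$.*

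## 3 RELATED WORK

Babaioff et al. (2014) and Devanur and Kakade (2009) introduced bandit mechanisms. They proved $T^{2/3}$ lower bounds for deterministic mechanisms that are truthful for every click realization. Babaioff et al. (2015) recovered $\sqrt T$ regret by randomization. Later work treats several slots (Gatti et al., 2015) and adversarial clicks (arXiv:2612.32604), still with one parameter per agent. Kandasamy et al. (2023) allow general allocations, but their agents learn their own values and truthfulness is approximate.

Dughmi et al. (2017) obtain exact multi-parameter truthfulness from samples by using Bernoulli factories to draw from exponential weights. Their samples are not allocations, and their number is bounded only in expectation. Here every sample changes the agents' utilities, and there are at most $T$ of them.

We use several known ideas:

- Perturbed maximization gives the gradient of a convex function (Abernethy et al., 2014), and exponential weights give truthful mechanisms (Huang and Kannan, 2012).
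- Nested confidence intervals appear in Babaioff et al. (2015). Mixing with a strictly truthful rule appears in Nissim et al. (2012). Mixing alone cannot repair an asymmetric Jacobian.
- Section 5 uses phased elimination (Lattimore and Szepesvári, 2020), volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023), and Boltzmann measures on convex bodies (Kalai and Vempala, 2006; Bubeck and Eldan, 2015).
- Bias reduction by Taylor expansion on independent batches is standard in functional estimation; see Koltchinskii and Li (2023).

## 4 NUDGED ELIMINATION

Suppose that we could observe $\theta+\zeta$, with the law of $\zeta$ independent of $\theta$. Playing a maximizer of $\langle a,\theta+\zeta\rangle$ would then have expectation $\nabla_\theta\mathbb E\max_a\langle a,\theta+\zeta\rangle$. Bounded rewards do not have this form, but they can be converted into a clipped version of it.

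**Pseudo-rewards.** For each observation, draw an independent *seed*. With probability $1/10$ the seed is *live*, and otherwise it is a uniform number in $[-4,5]$. Given a reward $y$, a live seed yields the pseudo-reward $5$ with probability $y$ and $-4$ otherwise. Any other seed is itself the pseudo-reward. Comparing the two atoms and the density shows that a pseudo-reward of item $j$ has the law of
$$\mathrm{clip}(\theta_j+\xi,[-4,5]),\qquad\xi\sim\mathrm{Unif}[-5,5].\tag{1}$$

Let $n_k=2\ell4^k+1$ and $\beta_k=4m2^{-k}$. Let $L$ be the largest integer with $d\sum_{k=0}^Ln_k<T$. If $dn_0\ge T$, the algorithm just plays $0$.

Call item $j$ *stuck in stage $k$* if clipping changed every one of its medians $M_j^0,\dots,M_j^k$ in the algorithm below. Let $S_j$ count the rounds after the warm-up in which $j$ is played while stuck. Let $\mathcal B$ be the event that, for some item, more than half of the warm-up seeds are live or outside $(-3,4)$.

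> **Algorithm 1: Nudged Elimination (NE)**
>
> **Main branch** (probability $1-\gamma$).
> 1. *Warm-up.* Play each $\mathbf e_j$ for $n_0$ rounds. Let $M_j^0$ be its median pseudo-reward and $w_j^0=\mathrm{clip}(M_j^0,[-3,4])$. All items start active.
> 2. For stages $k=0,\dots,L$ and items $j=1,\dots,d$, until the horizon is reached:
>    - Let $a_{k,j}$ maximize $\langle a,w^k+\beta_k\mathbf e_j\rangle$ over actions containing only active items. Play it for $n_{k+1}$ rounds.
>    - If $j\in a_{k,j}$, let $M_j^{k+1}$ be the median pseudo-reward of $j$ in these rounds. Set $w_j^{k+1}=\mathrm{clip}(M_j^{k+1},[w_j^k-2^{-k-1},w_j^k+2^{-k-1}])$.
>    - Otherwise, $j$ is inactive from stage $k+1$ on.
>
> **Audit** (probability $\gamma$).
> 1. Play each $\mathbf e_j$ for $\sum_{k\le L}n_k$ rounds, and let $y_j$ be its first reward.
> 2. Draw seeds conditioned on $\mathcal B$. Simulate the main branch on these seeds and the collected rewards to obtain $S$.
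> 3. In one further round, play $\mathbf e_j$ with probability $\frac{1+y_j}{2d}-\frac{1-\gamma}{\gamma}\mathbb P(\mathcal B)S_j$. Play $0$ with the remaining probability and in all remaining rounds.

**Theorem 3.** *NE has a convex potential. With $\Delta_{\min}$ the smallest positive gap,*
$$\mathbb E\,\mathrm{Reg}_T\le C\min\Big\{m\sqrt{dT\ln T},\ \frac{m^2d\ln T}{\Delta_{\min}}\Big\}.$$

NE runs in polynomial time with $d(L+1)=O(d\log T)$ calls to a linear maximization oracle for $\mathcal A$. Giving inactive items weight $-20m$ excludes them, and conditioning on $\mathcal B$ involves only binomial counts. With Proposition 1, this gives an efficient truthful mechanism for matching ads to slots when each ad-slot pair has its own private value and unknown click probability.

### 4.1 Proof of Theorem 3

If $dn_0\ge T$, both claims follow from $U=0$ and $\mathrm{Reg}_T\le mT$. Otherwise $T>2d\ell$, so $T$ exceeds both $d$ and a large absolute constant.

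A seed is live or outside $(-3,4)$ with probability $0.3$. Hoeffding's inequality and the choice of $C_1$ give
$$\mathbb P(\mathcal B)\le de^{-0.08n_0}\le T^{-40}.$$
Since $S_j\le T$, the audit's probabilities are valid. Outside $\mathcal B$, no warm-up median is clipped, so $S=0$.

Generate the pseudo-rewards by (1) for all items and all levels $k\le L$, whether or not they are observed. This defines $w_j^k$ for inactive items too. Every clipping interval in the algorithm lies inside $(-4,5)$. We may therefore replace $M_j^k$ by $\theta_j+\zeta_j^k$, where $\zeta_j^k$ is the median of the corresponding noises. This changes neither $w$ nor $S$.

**Elimination does not change the maximizers.** We show by induction on $k$ that $a_{k,i}$ maximizes $\langle a,w^k+\beta_k\mathbf e_i\rangle$ over all of $\mathcal A$.

Suppose $j$ was deactivated in stage $h<k$, and let $a$ contain $j$. Since $j\notin a_{h,j}$, the induction hypothesis gives $\langle a_{h,j}-a,w^h\rangle\ge\beta_h$. Clipping ensures $\|w^k-w^h\|_\infty<2^{-h}$ in every realization. Hence
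$$\langle a_{h,j}-a,\ w^k+\beta_k\mathbf e_i\rangle>\beta_h-2m2^{-h}-\beta_h/2=0 .$$
No maximizer contains an inactive item, which proves the claim.

**The allocation is a gradient.** Let $\tau_{k,i}$ be the deterministic number of rounds in which $a_{k,i}$ is played. Define
$$N=\sum_{k,i}\tau_{k,i}a_{k,i},\qquad W(\theta)=\sum_{k,i}\tau_{k,i}\max_{a\in\mathcal A}\langle a,w^k+\beta_k\mathbf e_i\rangle,\qquad\Psi=\mathbb EW .$$

For fixed noise, $w_j^k$ is continuous and piecewise linear in $\theta_j$. If $w_j^{k-1}$ has slope $1$, the next median and its clipping interval move together, so $w_j^k$ has slope $1$. If the interval is locally constant, the slope is $0$ exactly when the median is clipped. Thus, apart from finitely many points, the slope of $w_j^k$ is $0$ if $j$ is stuck and $1$ otherwise.

Wherever a maximum and the function attaining it are both differentiable, their gradients agree. So $\nabla W=N-S$ for almost every $\theta$. By Fubini's theorem, the Lipschitz function $\Psi$ has gradient $\mathbb E[N-S]$ almost everywhere.

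The vector $N-S$ depends on fewer than $T$ independent pseudo-rewards, each with a law affine in $\theta$. Therefore $\Psi$ is a polynomial of degree at most $T$, and $\nabla\Psi=\mathbb E[N-S]$ on all of $\Theta$.

The event $\mathcal B$ depends only on the seeds, so the audit samples $S$ from its law given $\mathcal B$. Since $\mathbb ES=\mathbb P(\mathcal B)\mathbb E[S\mid\mathcal B]$, the two branches together give
$$\mathbb E\sum_tA_t=\text{const}+(1-\gamma)\nabla\Psi(\theta)+\frac{\gamma}{2d}\theta .\tag{2}$$

**Convexity.** Define $\Phi$ like $\Psi$, using the medians $\theta+\zeta^k$ but omitting the clipping in the warm-up. Every estimate is then $\theta$ plus a function of the noise, so $\Phi$ is convex.

The two versions of $W$ are bounded by $11mT$ in absolute value and differ with probability at most $\mathbb P(\mathcal B)$. Lemma 2 gives $\nabla^2\Psi\succeq-CT^{-5}I$. Since $\gamma/(2d)\ge T^{-2}$, the right side of (2) is the gradient of a convex polynomial.

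**Regret.** Hoeffding's inequality gives $\mathbb P(|\zeta_j^k|>2^{-k}/3)\le2e^{-\ell/225}$. With probability at least $1-1/T$, none of these events occurs. In that case clipping never changes a median, and $\|w^k-\theta\|_\infty\le2^{-k}/3$. It follows that
$$\Delta(a_{k,j})\le\beta_k+2m2^{-k}/3\le5m2^{-k}.$$

Stage $k$ therefore costs at most $45md\ell2^k$, and costs nothing if $2^k>5m/\Delta_{\min}$. The warm-up costs at most $mdn_0$. The audit and the failure event cost at most $2m$ in expectation. Summing over stages and using $2^L\le\sqrt{T/(d\ell)}$ proves both bounds. ∎

## 5 DEBIASED BOLTZMANN EXPLORATION

NE works because each coordinate is either irrelevant or observable at low cost. In a linear bandit, the directions that can be measured cheaply depend on $\theta$, and so does the estimation noise. We therefore aim at a target that involves no noise.

Let $P=\mathrm{conv}\,\mathcal A$. By passing to the affine hull, assume that $P$ has nonempty interior. *Playing* $x\in P$ means playing a random action with mean $x$. Define
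$$\Phi(\theta)=\frac1\eta\ln\int_Pe^{\eta\langle\theta,x\rangle}dx,\qquad\mu(\theta)=\nabla\Phi(\theta).$$
The function $\Phi$ is convex, and $\mu(\theta)$ is the mean of the Boltzmann distribution on $P$ at the true parameter. The algorithm estimates $\mu(\theta)$ with very small bias. It then makes its overall average play, exploration included, equal to that estimate. The lemmas of this section are proved in Appendices B and C.

**Lemma 4 (spanners).** *Every convex body $Q\subset\mathbb R^d$ contains $2d$ pairs $(p_j,p_j')$ with the following property. For $v_j=p_j-p_j'$ and $V=\sum_jv_jv_j^\top$, we have $\|x-x'\|_{V^{-1}}\le1$ for all $x,x'\in Q$.*

Affine changes of coordinates preserve convex potentials. Choose coordinates in which the spanner of $P$ has $V=2dI$ and $\sum_j(p_j+p'_j)=0$. Then $0\in P$, the diameter of $P$ is at most $\sqrt{2d}$, and $\Theta$ lies in the unit ball.

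Moreover, $P$ contains the ball of radius $1/(3\sqrt d)$ about $0$. Indeed, such a point $z$ equals $\frac1{2d}\sum_j\big(\frac{p_j+p'_j}2+\langle z,v_j\rangle v_j\big)$ with $|\langle z,v_j\rangle|\le1/2$.

**Comparisons.** Let $\Lambda=9\sqrt d$. To *compare* $x$ and $x'$, play each once, observe $y$ and $y'$, and keep only a random sign with mean $(y-y')/\Lambda$. Given the past, this sign has mean $\langle\theta,x-x'\rangle/\Lambda$. This lies in $[-1/2,1/2]$ whenever $\|\theta\|\le3$. The law of the signs is thus defined on a ball containing everything the audit may estimate.

The routine $\mathrm{Est}(Q,s)$ compares each spanner pair of $Q$ exactly $s$ times. It returns the unbiased estimate $\Lambda V^{-1}\sum_j\bar\sigma_jv_j$, where $\bar\sigma_j$ is the average sign of pair $j$.

Set $\eta=\sqrt{T/(C_2d^3\ell^2)}$ and $\epsilon_k=5\sqrt d\,2^{-k}$. The absolute constants $C_0,C_1,C_2$ are chosen sufficiently large, in that order. If $\eta<d$, the algorithm just plays a fixed action.

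> **Algorithm 2: Debiased Boltzmann Exploration (DBE)**
>
> **Main branch** (probability $1-\gamma$).
> 1. *Localize.* Let $P_0=P$. For $k=0,1,\dots$ while $\epsilon_k>d/\eta$, compute $\tilde\theta=\mathrm{Est}(P_k,\lceil9\Lambda^2d\ell/\epsilon_{k+1}^2\rceil)$ and set
> $$P_{k+1}=\{x\in P_k:\max_{x'\in P_k}\langle\tilde\theta,x'-x\rangle\le2\epsilon_{k+1}\}.$$
> Call the last set $Q$.
> 2. *Estimate.* Obtain $\hat\theta_0,\dots,\hat\theta_\ell$ from separate calls to $\mathrm{Est}(Q,\lceil C_0d\eta^2\ell\rceil)$. Set
> $$\hat x=\sum_{k=0}^{\ell}\frac1{k!}D^k\mu(\hat\theta_0)[\hat\theta_1-\hat\theta_0,\dots,\hat\theta_k-\hat\theta_0].$$
> 3. *Settle.* Let $x_1,\dots,x_{2n}$ be the points played so far, and let $z=(T\hat x-\sum_{t\le2n}x_t)/(T-2n)$. In all remaining rounds, play $z$ if $z\in P$ and $0$ otherwise.
>
> **Audit** (probability $\gamma$).
> 1. In each of $J=\lfloor(T-1)/(4d)\rfloor$ blocks, play all spanner pairs of $P$. From the rewards of block $s$, form $\vartheta_s=\frac1{2d}\sum_j(y_j-y_j')v_j$.
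> 2. Play $\frac{(1-\gamma)T}{\gamma}\widehat G(\vartheta_1,\dots,\vartheta_J)+\frac{\vartheta_1}{6\sqrt d}$ once, and play $0$ in all remaining rounds.

It remains to define $\widehat G$. The number $n$ of comparisons is deterministic. The main branch's average play $\bar x\in P$ is a function of the signs $\sigma\in\{\pm1\}^n$, so its expectation is the known polynomial
$$F(\theta)=\sum_\sigma\bar x(\sigma)\prod_{i=1}^n\frac{1+\sigma_i\langle\theta,u_i\rangle}{2}.\tag{3}$$
Here $u_i$ is the $i$th compared difference divided by $\Lambda$. It depends only on earlier signs, and $\|u_i\|\le1/6$. Put
$$\Psi(\theta)=\int_0^1\langle\theta,F(s\theta)\rangle\,ds,\qquad G=\nabla\Psi-F .$$
Thus $G$ is a correction that turns $F$ into a gradient. Let $\widehat G$ be its *polar form*: the unique function of $J$ vectors that is symmetric, affine in each argument, and satisfies $\widehat G(\theta,\dots,\theta)=G(\theta)$. It exists because $\deg G\le n\le J$, as Lemma 6 confirms. Equation (7) gives a formula.

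**Theorem 5.** *For every compact $\mathcal A\subset\mathbb R^d$, DBE is well defined, has a convex potential, and satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le Cd^{5/2}\sqrt T\ln T .$$

The proof rests on two lemmas. The first says that the main branch nearly attains its target.

**Lemma 6.** *If $\eta\ge d$, then $\ell\le n\le J/25600$. Moreover, for all $\|\theta\|\le3$,*
$$\Delta(\mu(\theta))\le d/\eta,\qquad\|F(\theta)-\mu(\theta)\|\le CTe^{-\ell/2}.$$

The audit must play a point of $P$ for every possible data set, so it is not enough that $\widehat G$ has a small mean. The second lemma bounds it pointwise, with no dependence on the dimension.

**Lemma 7.** *Let $G$ be a vector-valued polynomial of degree at most $n$. Suppose that $\|G(p)\|\le\alpha$ for $\|p\|\le2$, and that $\|D^kG(p)\|\le B\sqrt{k!\,n^k}$ for all $k$ and $\|p\|\le1$. If $J\ge25600n$, then for every integer $1\le q\le n$ and all $\vartheta_1,\dots,\vartheta_J$ in the unit ball,*
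$$\|\widehat G(\vartheta_1,\dots,\vartheta_J)\|\le2\cdot3^q\alpha+3\cdot2^{-q}B .$$

### 5.1 Proof of Theorem 5

If $\eta<d$, a fixed action has a linear potential and regret at most $T\le Td/\eta$, which is of the claimed order. Assume $\eta\ge d$, so that $T\ge C_2d^5$. By Lemma 6 and the choice of $C_1$,
$$\|F(\theta)-\mu(\theta)\|\le T^{-40}\qquad\text{for }\|\theta\|\le3 .$$
Integrating along rays shows that $H:=\Psi-\Phi+\Phi(0)$ satisfies $|H|\le3T^{-40}$ on the same ball.

**Derivatives.** Fix $\|p\|\le3$ and a unit vector $w$. By (3),
$$F(p+sw)=\mathbb E_p\Big[\bar x\prod_{i=1}^n(1+s\xi_i)\Big],\qquad\xi_i=\frac{\sigma_i\langle w,u_i\rangle}{1+\sigma_i\langle p,u_i\rangle}.$$
Under parameter $p$, the $\xi_i$ are martingale differences with $|\xi_i|\le1$.

Let $Z_{i,k}$ be the coefficient of $s^k$ in the product of the first $i$ factors. Since $Z_{i,k}=Z_{i-1,k}+\xi_iZ_{i-1,k-1}$, we have $\mathbb EZ_{i,k}^2\le\mathbb EZ_{i-1,k}^2+\mathbb EZ_{i-1,k-1}^2$. Hence $\mathbb EZ_{n,k}^2\le\binom nk$, which gives
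$$\|D^kF(p)\|\le\Gamma_k:=\sqrt{2d\,k!\,n^k}.$$

The product rule now gives $\|D^{k+1}\Psi(p)\|\le(k+1)\Gamma_k+3\Gamma_{k+1}$. Since $\deg G\le n$ and $nd\le T$, the derivative hypothesis of Lemma 7 holds with $B=CT$.

It also follows that $\|\nabla^2\Psi\|\le CT$. The Hessian of $\Phi$ is $\eta$ times a covariance matrix on $P$, so $\|\nabla^2\Phi\|\le2d\eta\le2T$. Taylor's theorem for $H$ with step $T^{-20}$ gives $\|\nabla H\|\le CT^{-19}$ on the ball of radius $2$. Since $G=\nabla H+\mu-F$, we may take $\alpha=CT^{-19}$.

**The audit is feasible.** Cauchy–Schwarz and $V=2dI$ give $\|\vartheta_s\|\le1$ in every realization. Lemma 7 with $q=\lceil6\log_2T\rceil\le\ell$ yields $\|\widehat G\|\le CT^{-5}$. The audit's corrective play thus has norm at most $CT^{-3}+1/(6\sqrt d)\le1/(3\sqrt d)$, so it lies in $P$.

**The potential.** Each $\vartheta_s$ has conditional mean $\theta$, and $\widehat G$ is affine in each argument. Hence $\mathbb E\widehat G=G(\theta)$. The plays within each audit block sum to zero, so
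$$\mathbb E\sum_tA_t=(1-\gamma)T\big(F(\theta)+G(\theta)\big)+\frac{\gamma\theta}{6\sqrt d}=\nabla\Big[(1-\gamma)T\Psi(\theta)+\frac{\gamma\|\theta\|^2}{12\sqrt d}\Big].$$
By Lemma 2 on the unit ball, the Hessian of the bracket is at least $\big(\frac1{6T\sqrt d}-CT^{-4}\big)I\succeq0$.

**Regret.** The main branch costs $T\Delta(F(\theta))\le Td/\eta+1$, and the audit adds at most $\gamma T=1$. Finally, $Td/\eta=\sqrt{C_2}\,d^{5/2}\ell\sqrt T$. ∎

## 6 CONCLUSION

Exact truthfulness for multi-parameter agents is compatible with $\tilde O(\sqrt T)$ regret and polynomial dependence on the dimension, in both combinatorial semi-bandits and linear bandits.

Three questions remain. First, up to logarithms, our bounds exceed the unconstrained minimax rates by factors $\sqrt m$ and $d^{3/2}$. We do not know whether truthfulness forces any such loss. Second, we make no running-time claim for DBE, whose spanners, Boltzmann derivatives and polar form may be expensive to compute. Third, the payments from Proposition 1 include rare, large rebates, and it would be useful to know the best regret achievable with bounded payments.

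## Appendix A: Proof of Lemma 2

On a convex body of minimal width $w$, a polynomial $f$ of degree $k$ satisfies $\sup\|\nabla f\|\le(4k^2/w)\sup|f|$ (Wilhelmsen, 1974). Applying this three times gives $\|D^3\Psi\|\le M:=64T^9$ on $\Omega$.

Fix $x\in\Omega$ and a unit vector $u$. Let $x_0$ be the center of the given ball, $t=T^{-15}$, and $x'=x+t(x_0-x)$. The points $x'\pm tu/2$ lie in $\Omega$. Since $\Phi$ is convex, the corresponding second difference of $\Psi$ is at least $-4T^{-35}$. Taylor's theorem gives
$$u^\top\nabla^2\Psi(x')u\ge-16T^{-35}/t^2-Mt .$$
Moving from $x'$ to $x$ changes the left side by at most $MtT$. All three terms are $O(T^{-5})$. ∎

## Appendix B: Proofs for the Main Branch of DBE

### B.1 Proof of Lemma 4

Choose the pairs to maximize $\det V$. Since $\sum_j\|v_j\|^2_{V^{-1}}=d$, some $j$ has $\|v_j\|_{V^{-1}}^2\le1/2$. Replacing $v_j$ by $v=x-x'$ multiplies the determinant by
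$$(1+\|v\|_{V^{-1}}^2)(1-\|v_j\|_{V^{-1}}^2)+(v^\top V^{-1}v_j)^2\ge\tfrac12(1+\|v\|^2_{V^{-1}}).$$
By maximality, this is at most $1$. ∎

### B.2 Properties of the Boltzmann mean

Fix $\theta$ and a maximizer $x^*\in P$. Let $X$ have density proportional to $e^{\eta\langle\theta,x\rangle}$ on $P$, with mean $\mu=\mu(\theta)$ and covariance $\Sigma$.

**Lemma 8.** *There are absolute constants $c_0,c_1\in(0,1)$ such that the following hold for every affine function $g$ that is nonnegative on $P$.*

*(a) $\mathbb E\Delta(X)\le d/\eta$ and $\mathbb E\Delta(X)^2\le d(d+1)/\eta^2$.*

*(b) $g(y)\le(d+1+\eta\Delta(y))\,g(\mu)$ for all $y\in P$.*

*(c) $g(x)\ge g(\mu)/2$ whenever $\|x-\mu\|_{\Sigma^{-1}}\le2c_1$.*

*(d) The map $z\mapsto\mu(\theta+z)$ is holomorphic on the complex ball $\eta\|z\|_\Sigma\le c_0$, and there $\|\mu(\theta+z)-\mu\|_{\Sigma^{-1}}\le c_1$.*

*Proof.* The integral of $g(x)e^{\eta\langle\theta,x\rangle}$ over $y+t(P-y)$ is nondecreasing in $t\in[0,1]$. Change variables to integrate over $P$, and differentiate at $t=1$. This gives
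$$g(y)+\eta\,\mathbb E[\Delta(X)g(X)]\le(d+1+\eta\Delta(y))\,g(\mu),$$
which implies (b). Taking $y=x^*$, first with $g=1$ and then with $g=\Delta$, gives (a).

For log-concave $X$ and affine $f$, Borell's inequality states that $\|f(X)\|_{L^k}\le Ck\|f(X)\|_{L^1}$; see Lovász and Vempala (2007, Theorem 5.22). In particular, $g(X)$ has standard deviation at most $Cg(\mu)$. Hence $|g(x)-g(\mu)|\le Cg(\mu)\|x-\mu\|_{\Sigma^{-1}}$, which proves (c) for small $c_1$.

For (d), let $Y=e^{\eta\langle z,X-\mu\rangle}-1$. Expand the exponential and apply Borell's inequality to the real and imaginary parts of the exponent. When $\eta\|z\|_\Sigma$ is small,
$$\|Y\|_{L^2}\le\sum_{k\ge1}\frac{(Ck\eta\|z\|_\Sigma)^k}{k!}\le C\eta\|z\|_\Sigma .$$
Now $\mu(\theta+z)-\mu=\mathbb E[(X-\mu)Y]/(1+\mathbb EY)$. By Cauchy–Schwarz, the numerator has $\Sigma^{-1}$-norm at most $\|Y\|_{L^2}$. Choosing $c_0$ small proves (d). ∎

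### B.3 Proof of Lemma 6

The gap bound is Lemma 8(a), since $\Delta$ is affine.

**Number of comparisons.** Localization ends at a scale $\epsilon\in(d/(2\eta),d/\eta]$ and uses at most $Cd^3\ell/\epsilon^2\le Cd\eta^2\ell$ comparisons. Estimation uses between $\ell$ and $Cd^2\eta^2\ell^2$ comparisons. Thus $\ell\le n\le CT/(C_2d)\le J/25600$ for large $C_2$.

**Concentration.** Fix $\|\theta\|\le3$ and work under the sign law in (3). Given the past, the output $\hat\theta$ of $\mathrm{Est}(\cdot,s)$ is a linear function of independent signs. For any fixed $M\succeq0$,
$$\mathbb E\|\hat\theta-\theta\|_M^2\le\kappa^2,\qquad\mathbb P\big(\|\hat\theta-\theta\|_M>3\kappa\sqrt\ell\big)\le e^{-\ell},\qquad\kappa^2:=\frac{\Lambda^2\,\mathrm{tr}(MV^{-1})}{s}.\tag{4}$$
The second bound is McDiarmid's inequality, since the squared bounded differences sum to at most $4\kappa^2$.

**Localization.** Take $M=V$ in (4). With conditional probability at least $1-e^{-\ell}$, phase $k$ estimates every difference $\langle\theta,x-x'\rangle$ on $P_k$ to within $\epsilon_{k+1}$. Initially all gaps are at most $\epsilon_0$. If all phases succeed, induction gives
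$$\{x\in P:\Delta(x)\le\epsilon_k\}\subseteq P_k\subseteq\{x\in P:\Delta(x)\le3\epsilon_k\}.$$

The gaps of the localization plays then sum to at most $Cd^3\ell/\epsilon$, and each estimation play has gap at most $3d/\eta$. For large $C_2$,
$$\sum_{t\le2n}\big(d+1+\eta\Delta(x_t)\big)\le Cd^3\eta^2\ell^2\le T/2 .\tag{5}$$

**Estimation.** Let $V$ now be the spanner matrix of $Q$. For $x\in P$, the point $x^*+(x-x^*)/\max\{1,\Delta(x)/\epsilon\}$ lies in $Q$. Lemmas 4 and 8(a) give
$$\mathrm{tr}(\Sigma V^{-1})\le\mathbb E\|X-x^*\|_{V^{-1}}^2\le1+\mathbb E\Delta(X)^2/\epsilon^2\le9 .$$

Let $\rho=c_0/(5\eta)$ and apply (4) with $M=\Sigma$. For large $C_0$, each $\|\hat\theta_i-\theta\|_\Sigma$ has root mean square at most $\rho$, and exceeds $\rho$ with probability at most $e^{-\ell}$.

Let $\mathcal E_0$ be the event that localization succeeds and $\|\hat\theta_0-\theta\|_\Sigma\le\rho$. Let $\mathcal E\subseteq\mathcal E_0$ also require this bound for $\hat\theta_1,\dots,\hat\theta_\ell$. Then $\mathbb P(\mathcal E^c)\le Te^{-\ell}$.

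On $\mathcal E_0$, Lemma 8(d) applies on the complex ball of $\Sigma$-radius $4\rho$ about $\hat\theta_0$. Cauchy's estimate and Banach's theorem give, for $k\ge1$ and real $h_1,\dots,h_k$,
$$\frac1{k!}\big\|D^k\mu(\hat\theta_0)[h_1,\dots,h_k]\big\|_{\Sigma^{-1}}\le c_1\prod_{i=1}^k\frac{\|h_i\|_\Sigma}{4\rho}.\tag{6}$$

Condition on any history through $\hat\theta_0$ that lies in $\mathcal E_0$. The remaining estimates are independent and unbiased. Together with $\|\mu(\hat\theta_0)-\mu\|_{\Sigma^{-1}}\le c_1$, inequality (6) has three consequences.

1. The conditional mean of $\hat x$ is the order-$\ell$ Taylor polynomial of $\mu(\cdot)$ about $\hat\theta_0$, evaluated at $\theta$. Its $\Sigma^{-1}$-distance from $\mu$ is at most $4^{-\ell}$.
2. The conditional root mean square of $\|\hat x-\mu\|_{\Sigma^{-1}}$ is at most $c_1\sum_{k\ge0}2^{-k}=2c_1$.
3. On $\mathcal E$, we have $\|\hat x-\mu\|_{\Sigma^{-1}}\le2c_1$.

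**Settlement.** On $\mathcal E$, let $g$ be any affine function that is nonnegative on $P$. By Lemma 8(b), Lemma 8(c) and (5),
$$(T-2n)g(z)=Tg(\hat x)-\sum_{t\le2n}g(x_t)\ge\tfrac T2g(\mu)-\tfrac T2g(\mu)=0 .$$
By the separation theorem, $z\in P$. Hence $\bar x=\hat x$ on $\mathcal E$, and
$$F(\theta)-\mu=\mathbb E[(\hat x-\mu)\mathbf 1_{\mathcal E_0}]-\mathbb E[(\hat x-\mu)\mathbf 1_{\mathcal E_0\setminus\mathcal E}]+\mathbb E[(\bar x-\mu)\mathbf 1_{\mathcal E^c}].$$

We have $\Sigma\preceq2dI$, and $P$ has diameter at most $\sqrt{2d}$. Applying Cauchy–Schwarz to the middle term gives
$$\|F(\theta)-\mu\|\le\sqrt{2d}\Big(4^{-\ell}+3\sqrt{\mathbb P(\mathcal E^c)}\Big)\le CTe^{-\ell/2}.\qquad∎$$

## Appendix C: Proof of Lemma 7

Write $(J)_k=J(J-1)\cdots(J-k+1)$. For any base point $p$,
$$\widehat G(\vartheta_1,\dots,\vartheta_J)=\sum_{k=0}^n\frac1{k!\,(J)_k}\sum_{s_1,\dots,s_k\text{ distinct}}D^kG(p)[\vartheta_{s_1}-p,\dots,\vartheta_{s_k}-p].\tag{7}$$
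Indeed, the right side is symmetric, affine in each argument, and equal to $G$ on the diagonal. Such a function is unique, by polarization in each degree.

Since (7) holds for every $p$, we may choose $p=\frac1J\sum_s\vartheta_s$. The vectors $h_s=\vartheta_s-p$ then sum to zero and have norm at most $2$. Let $a_k=\|D^kG(p)\|/k!$, so that $a_k\le B(en/k)^{k/2}$ for $k\ge1$.

**Cancellation.** We use the identity
$$\mathbf 1\{s_1,\dots,s_k\text{ distinct}\}=\det\big(\mathbf 1\{s_i=s_j\}\big)_{i,j}=\sum_\pi\mathrm{sgn}(\pi)\prod_i\mathbf 1\{s_i=s_{\pi(i)}\},$$
where $\pi$ ranges over the permutations of $\{1,\dots,k\}$. Insert it into the inner sum of (7). A permutation with a fixed point contributes zero, because $\sum_sh_s=0$. Any other permutation contributes at most $k!\,a_k2^kJ^{\mathrm{cyc}(\pi)}$ in norm, where $\mathrm{cyc}(\pi)$ is its number of cycles.

Let $R_k$ be the sum of $J^{\mathrm{cyc}(\pi)}$ over permutations without fixed points. Splitting on whether $k$ lies in a two-cycle gives
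$$R_k=(k-1)(R_{k-1}+JR_{k-2}),\qquad R_0=1,\quad R_1=0.$$
By induction, $R_k\le(4kJ)^{k/2}$ for $k\le J$. Also $(J)_k\ge(J/2)^k$ for $k\le n$. The $k$th term of (7) therefore has norm at most
$$a_k(64k/J)^{k/2},\tag{8}$$
with the convention $0^0=1$.

**High orders.** For $k>q$, the bound (8) is at most $B(64en/J)^{k/2}\le B2^{-k}$. These terms sum to at most $B2^{-q}$.

**Low orders.** Let $\rho=\sqrt{q/(100n)}\le1$. For $k>q$, we have $a_k\rho^k\le B(e/100)^{k/2}\le B6^{-k}$.

For unit vectors $w,w'$, the polynomial $s\mapsto\langle w',G(p+s\rho w)\rangle$ is bounded by $\alpha$ on $[-1,1]$. Its truncation at degree $q$ is therefore bounded there by $\alpha+B6^{-q}$.

By Bernstein's ellipse inequality, a polynomial of degree $q$ bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^q\le3^q$ on the complex unit disc. By Cauchy's estimate, so is each of its coefficients. Taking the supremum over $w$ and $w'$ gives
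$$a_k\rho^k\le3^q\alpha+B2^{-q}\qquad(k\le q).$$

For these $k$, we have $64k/(J\rho^2)\le6400n/J\le1/4$. So (8) is at most $(3^q\alpha+B2^{-q})2^{-k}$. Summing over $k\le q$ and adding the high-order terms completes the proof. ∎
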